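# Minimax Exponents for Depth-Weighted Regression with Outliers: Singles, Pairs and Quintuples

Claude

*Autonomous unpublished manuscript*

**Abstract** In a depth-weighted regression model, the regression function is a nonlinear functional $T$ of the conditional law. We study its estimation at a point when $k$ of $n$ observations are replaced by an adversary. The regression function is $\beta$-Hölder on $[0,1]^d$ and the conditional law is $\alpha$-Hölder, with $\alpha\le\min(1,\beta)$. For smooth nondegenerate $T$, the rate is governed by the shape of the level sets of $T$. If they are convex, the classical robust rate holds. If they are not, and the design density is $\alpha$-Hölder and bounded below, a second rate due to close pairs of design points must be added. These two results are exact up to constants for every $k$. If the design density is only bounded, with regular support, it suffices to add a third rate due to quintuples, equal to $n^{-5/(2+d/\beta+3d/(2\alpha))}$ when $k=0$. This rate is necessary, up to an arbitrarily small power of $n$, when a curved level set departs from every quadric at third order. The projection-depth-weighted mean has this property. We obtain its minimax exponents over a class of smooth response densities on a compact interval.

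**Keywords** Nonparametric regression, Statistical depth, Robustness, Minimax rate, Rough design

**MR(2020) Subject Classification** 62G08, 62G20, 62G35

## 1 Introduction

We consider the random design regression model
$$r(x)=T(F_x),\qquad x\in[0,1]^d,\tag{1}$$
where $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, $F_x$ is the law of $Y$ given $X=x$, and $T$ is a given functional.

Lin [1] took $T$ to be the depth-weighted mean of Zuo, Cui and He [2]. The aim was to resist the replacement of observations while keeping the accuracy of ordinary wavelet smoothing. This raises a basic question: how accurately can *any* estimator recover $r(t)$ after $k$ replacements?

A smoother pools neighbouring observations, so it sees mixtures of the laws $F_x$. Mixing laws with a common mean preserves that mean. The same is not true of the depth-weighted mean, and so the smoothness $\alpha$ of $x\mapsto F_x$ matters as well as the smoothness $\beta$ of $r$. Put
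$$\rho_j=n^{-j/(2+\gamma_j)}+\Big(\frac{k}{n^j}\Big)^{1/(1+\gamma_j)},\qquad \gamma_1=\frac d\beta,\quad\gamma_2=\frac d\beta+\frac d{2\alpha},\quad\gamma_5=\frac d\beta+\frac{3d}{2\alpha}.\tag{2}$$
For $\alpha\le\min(1,\beta)$, and for functionals satisfying the smoothness and nondegeneracy conditions of Section 2, we prove the following minimax rates.

| Level sets of $T$ | Design | Rate |
|---|---|---|
| convex | smooth or rough | $\rho_1$ |
| not all convex | smooth | $\rho_1+\rho_2$ |
| curved, and not quadric to third order | rough | $\rho_1+\rho_2+\rho_5$, up to $n^{o(1)}$ |

The first term of $\rho_1$ is the rate of Stone [3]. Terms like its second appear in Liu and Gao [4] and Zhao and Wan [5]. For $k=0$, the rate $\rho_1+\rho_2$ was found for the variance function by Shen, Gao, Witten and Han [6], and for treatment effects by Kennedy, Balakrishnan, Robins and Wasserman [7]. Rough designs have recently been studied for the variance by Aronow and Lopatto [8] and for treatment effects by Hou and Li [9]. Both of these functionals have quadric level sets. Olma [10] treats truncated means when the conditional quantile is smooth. Convexity of level sets is the familiar necessary condition for elicitability (Gneiting [11]).

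To our knowledge, the outlier term in $\rho_2$ and the whole of $\rho_5$ are new. The rate $\rho_5$ shows that the variance is not a typical example. For $d=1$, a rough design costs nothing for the variance [6], but it can cost a power of $n$ for the depth-weighted mean.

Several of our tools are borrowed. Third-order expansions about a pilot estimate come from Birgé and Massart [12], Kerkyacharian and Picard [13] and Robins et al. [14]. Localized random perturbations, and designs with gaps, are used in [6, 7]. Priors that randomize the design density jointly with the regression function are used in [8].

Section 2 defines the model and two estimators, and Section 3 bounds their error under replacement. Section 4 gives the minimax rates. Section 5 treats the depth-weighted mean. The proofs are in Section 6.

## 2 Model and Estimators

Let $\mathcal G$ be a convex set of probability densities with respect to a $\sigma$-finite measure. We identify densities with laws. Fix $t\in(0,1)^d$ and $0<\alpha\le\min(1,\beta)$, and write $a=\alpha/d$. Distances in $\mathbb R^d$ are taken in the maximum norm. We assume throughout that, on $[0,1]^d$,
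$$F_x\in\mathcal G,\qquad\|F_x-F_{x'}\|_1\le L|x-x'|^\alpha,\qquad r\text{ has }\beta\text{-Hölder norm at most }L.$$
The density $f$ of $X$ is unknown and $f\le L$. There are two models.

* In the *smooth design* model $\mathcal P_s$, we have $f\ge1/L$ and $|f(x)-f(x')|\le L|x-x'|^\alpha$ on $[0,1]^d$.
* In the *rough design* model $\mathcal P_r\supset\mathcal P_s$, the support of $X$ contains $t$, and $\Pr(|X-x|\le s)\ge s^d/L$ for all $x$ in the support and $0<s\le1$.

The constant $L$ is fixed and sufficiently large. Constants $c,C>0$ do not depend on $n$ or on $k\in\{0,\dots,n\}$.

We use the replacement model of Donoho and Huber [15]. Since $r$ is bounded, the breakdown value is uninformative, and we measure the actual error:
$$R(\hat r,\mathcal P)=\sup_{P\in\mathcal P}E_P\sup_{Z'}|\hat r(Z')-r(t)|,\qquad R(\mathcal P)=\inf_{\hat r}R(\hat r,\mathcal P).$$
Here $Z'$ ranges over all data sets that differ from the sample in at most $k$ positions, and outer expectation is used if needed. Estimators may depend on $\alpha,\beta,L$ and $k$.

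The conditions on $T$ are as follows.

(i) $T(F)=\Phi(\int\Psi\,dF)$, where $\Psi$ is a bounded measurable map into a separable Hilbert space $\mathcal H$, and $\Phi$ has bounded continuous derivatives of orders $0,\dots,4$.

(ii) $T$ is $C^\infty$ on the relative interior of each finite-dimensional polytope in $\mathcal G$. Each $F\in\mathcal G$ is interior to a segment in $\mathcal G$ along which $T$ has a nonzero derivative at $F$.

Put $N_j(\tau)=n^j\tau^{\gamma_j}$. By (2),
$$N_j(\tau)\ge\max(\tau^{-2},k/\tau)\ \text{ for }\tau\ge\rho_j,\qquad N_j(\rho_j)\le C\max(\rho_j^{-2},k/\rho_j).\tag{3}$$

Each estimator is built for a target accuracy $\tau$. If $\tau$ exceeds a small constant, we use the estimate $0$. Otherwise let $W$ be the cube of side $h=\tau^{1/\beta}$ centred at $t$. A *cell* is a dyadic subcube of $W$, as in the Haar basis. Prescribed cell volumes are understood up to constant factors. *Pilot cells* $A$ have volume $v_1\asymp n^{-1/(1+2a)}$.

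The first $n_1=\lfloor n/2\rfloor$ observations form the pilot sample. The next $\nu$, as far as available, form the main sample, where $\nu$ is an independent Poisson variable with mean $n/4$. The final estimate is truncated to $[-L,L]$ and averaged over $\nu$. Write $g(x)=\int\Psi\,dF_x$.

**Rough design.** Take
$$\tau=\rho_1+\rho_2+\rho_5,\qquad v_2=\min(n^{-1},\tau^{1/(2a)}),\qquad v_3=\min(n^{-1},\tau^{1/(3a)}).$$
For a pilot cell $A$, sum $\Psi(Y_i)$ over the pilot points in the concentric cube of three times its side. Divide by the larger of their number and $cnv_1$, with $c$ small, and call the result $\hat g_A$. Put $B_j=\Phi^{(j)}(\hat g_A)/j!$.

A cell $I\subset A$ of volume $v_3$ is *usable* if it holds exactly five main points, and the first two share a cell of volume $v_2$. Number these points $1,\dots,5$. With $e_i=\Psi(Y_i)-\hat g_A$ and $\bar e=(e_1+e_2)/2$, define
$$\begin{aligned}V_I={}&B_0+B_1[\bar e]+B_2[e_1,e_2]+B_3[e_1,e_2,e_3+e_4+e_5]\\&-\sum_{3\le i<j\le5}B_3[\bar e,e_i,e_j]+B_3[e_3,e_4,e_5].\end{aligned}\tag{4}$$
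Let $\hat p$ minimize $\sum_I\{V_I-(p(X_1)+p(X_2))/2\}^2$ over polynomials $p$ of degree less than $\beta$, the sum being over usable cells. Set $\hat r_r=\hat p(t)$, or $0$ if $\hat p$ is not unique.

**Smooth design.** Take
$$\tau=\rho_1+\rho_2,\qquad q=\min(1,n\tau^{1/(2a)}),\qquad v_2=q/n,\qquad v_3=\sqrt q/n.$$
Put $\tilde\Psi=(1,\Psi)$ and $G=(f,fg)$. Multiplying $(s,z)\mapsto\Phi(z/s)$ by a smooth cutoff gives a function $\tilde\Phi$ with four bounded derivatives and $\tilde\Phi(G(x))=r(x)$.

Let $\hat G_A$ be the pilot sum $(n_1v_1)^{-1}\sum_{X_i\in A}\tilde\Psi(Y_i)$, projected onto a fixed ball containing all possible values of $G$. Let $\hat f_A$ be its first coordinate, and put $\tilde B_j=\tilde\Phi^{(j)}(\hat G_A)/j!$. Let $\bar G_A=4(nv_1)^{-1}\sum_{X_i\in A}\tilde\Psi(Y_i)$, summed over the main sample.

For $j=2,3$, consider a cell $I\subset A$ of volume $v_j$ holding $n_I$ main points. With $\mu=nv_j/4$, define
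$$S_{j,I}=\sum_{i=0}^j\binom ji\frac{\chi(n_I-i)}{\mu^i}\sum_{l_1,\dots,l_i}\tilde B_j[\tilde\Psi(Y_{l_1}),\dots,\tilde\Psi(Y_{l_i}),-\hat G_A,\dots,-\hat G_A].$$
The inner sum is over ordered tuples of distinct main points in $I$. The weights are $\chi(0)=e^{\mu\hat f_A}(1-\mu\hat f_A)$, $\chi(1)=e^{\mu\hat f_A}$, and $\chi=0$ otherwise. They discard crowded cells and compensate for doing so.

Choose $K$ constant on pilot cells, with $|K|\le Ch^{-d}$ and $\int_WKp=p(t)$ for all $p$ of degree less than $\beta$. This is possible because averages over a sufficiently fine fixed subdivision determine such polynomials. Set
$$\hat r_s=\sum_A\Big(\int_AK\Big)\Big\{\tilde B_0+\tilde B_1[\bar G_A-\hat G_A]+\sum_{j=2}^3\frac{v_j}{v_1}\sum_{I\subset A}S_{j,I}\Big\}.$$

## 3 Robustness

**Theorem 1** *Under condition* (i),
$$R(\hat r_s,\mathcal P_s)\le C(\rho_1+\rho_2),\qquad R(\hat r_r,\mathcal P_r)\le C(\rho_1+\rho_2+\rho_5).$$
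*Suppose instead that the identity in* (i) *holds up to a uniform error $\epsilon$, with $\|\Psi\|\le M_0$ and $M_0\ge1$. Then each bound $C\tau$ can be replaced by $C(M_0^4\tau+\epsilon)$, with $C$ independent of $\Psi$.*

**Remark** Suppose $\Phi$ is quadratic on a ball about $0$ containing the range of $\Psi$, as for the variance of a bounded response. Then $B_3=0$ and (4) needs only two points. The same proof gives the rate $\rho_1+\rho_2$ on $\mathcal P_r$.

## 4 Minimax Rates

A *chart* is a family
$$F_{u,z}=(1+u\varphi_0+z_1\varphi_1+\dots+z_m\varphi_m)F_*$$
with bounded $\varphi_i$, lying in $\mathcal G$ for $(u,z)$ near $0$, on which $T$ is $C^\infty$ and $\partial_uT\ne0$. The equation $T(F_{u,z})=T(F_*)+\theta$ then has a smooth local solution $u=U(\theta,z)$. Write
$$Q_j(w)=\partial_z^jU(0,0)[w,\dots,w].$$

We call $T$

* *flat* if all its level sets in $\mathcal G$ are convex;
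* *curved* if $Q_2\not\equiv0$ in some chart;
* *non-quadric* if, in some chart, $Q_2\not\equiv0$ and $Q_3$ is not the product of $Q_2$ and a linear form.

The last condition is the classical obstruction to third-order contact with a quadric; compare the Pick–Berwald theorem in Nomizu and Sasaki [16].

**Theorem 2** *Assume* (i) *and* (ii).

(a) *If $T$ is flat, then $R(\mathcal P_s)\asymp R(\mathcal P_r)\asymp\rho_1$.*

(b) *Otherwise $T$ is curved, and $R(\mathcal P_s)\asymp\rho_1+\rho_2$.*

**Theorem 3** *Assume* (i), *and let $T$ be non-quadric. Then for every $\eta>0$,*
$$c_\eta n^{-\eta}(\rho_1+\rho_2+\rho_5)\le R(\mathcal P_r)\le C(\rho_1+\rho_2+\rho_5).$$

**Remark** (a) Let $k=0$ and $\alpha_*=d\beta/(4\beta+2d)$. The dominant term in Theorem 3 is $\rho_1$ for $\alpha\ge\alpha_*$, $\rho_2$ for $\alpha_*/3\le\alpha\le\alpha_*$, and $\rho_5$ for $\alpha\le\alpha_*/3$.

(b) If $\rho_j^0$ is the value of $\rho_j$ at $k=0$, then $\rho_j=\rho_j^0\{1+(k\rho_j^0)^{1/(1+\gamma_j)}\}$. Hence in Theorem 2 the rate is unaffected exactly when $k$ is at most of the order of the reciprocal of the uncontaminated risk.

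(c) The lower bounds in Theorem 2 use the uniform design. The lower bound for $\rho_5$ uses designs with gaps. We do not claim it for densities bounded below on the whole cube.

## 5 The Depth-Weighted Mean

Let $m_F$ and $s_F$ be the median and the median absolute deviation of $F$. Projection depth and the weight function of [1, (5)] give
$$T(F)=\frac{\int y\,\omega((y-m_F)/s_F)\,dF(y)}{\int\omega((y-m_F)/s_F)\,dF(y)}.\tag{5}$$
Here $\omega(y)=1$ for $|y|\le1$ and, for a constant $K_0>0$,
$$\omega(y)=\frac{\exp\{-K_0(|y|-1)^2/(|y|+1)^2\}-e^{-K_0}}{1-e^{-K_0}},\qquad|y|>1.$$
Fix any positive numbers $M_1,M_2,\dots$. Let $\mathcal G$ consist of the smooth densities $p$ on $[-2,2]$ with $|p-1/4|\le1/8$ and $|p^{(j)}|\le M_j$ for all $j\ge1$.

**Theorem 4** *On this class the functional* (5) *is non-quadric. For every $\eta>0$,*
$$c(\rho_1+\rho_2)\le R(\mathcal P_s)\le C_\eta n^\eta(\rho_1+\rho_2),$$
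$$c_\eta n^{-\eta}(\rho_1+\rho_2+\rho_5)\le R(\mathcal P_r)\le C_\eta n^\eta(\rho_1+\rho_2+\rho_5).$$

**Remark** The proof of Theorem 2(a) uses only flatness, Lipschitz continuity in $L^1$, and one chart. It therefore gives the rate $\rho_1$ for the mean and the median on this class. For $k=0$ and $\alpha<\alpha_*$, passing to the depth-weighted target thus costs a power of $n$. Letting $\alpha\downarrow0$ shows that smoothness of $r$ and $f$ alone, as assumed in [1], guarantees no uniform polynomial rate.

## 6 Proofs

Let $\|\cdot\|_W$ be the supremum norm on $W$. For polynomials $p$ of degree less than $\beta$, the relative volume of $\{|p|<c\|p\|_W\}$ in $W$ tends to zero with $c$, uniformly in $p$. Hence there is $c_1>0$ such that, in both models,
$$\Pr\{X\in W,\ |p(X)|\ge c_1\|p\|_W\}\ge c_1h^d.\tag{6}$$

**Proof of Theorem 1** Replace $\Psi,\Phi,T$ by $\Psi/M_0$, $\Phi(M_0\,\cdot)/M_0^4$, $T/M_0^4$. We may then assume $\|\Psi\|\le1$. Smoothness of $r$ is used only to approximate $\Phi(g)$ on $W$ by the Taylor polynomial $p_*$ of $r$ at $t$. An error $\epsilon$ simply adds to that approximation error, so we take $\epsilon=0$.

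Outside an event of probability $O(n^{-1})$, the main sample is not truncated and each pilot cell holds at most $Cnv_1$ clean main points. The estimates are bounded, so we may compute with a Poisson main sample and assume this count bound when treating replacements.

For a pilot cell meeting the support, let $\delta_A$ be $\sup_A\|g-\hat g_A\|$ or $\sup_A\|G-\hat G_A\|$, according to the estimator. Put $\delta=n^{-a/(1+2a)}$. The usual bias and fourth-moment bounds for an average give
$$E\delta_A^4\le C\{v_1^{4a}+(nv_1)^{-2}\}\le C\delta^4\le C\tau,\tag{7}$$
since $\tau\ge n^{-4a/(1+4a)}$. Replacing one pilot observation changes a bounded number of pilot estimates, each by at most $C/(nv_1)$.

*Rough design.* Let $M=n^5h^dv_2v_3^3$. It has the order of one of $N_1(\tau),N_2(\tau),N_5(\tau)$. So by (3),
$$M^{-1/2}+k/M\le C\tau.\tag{8}$$

Condition on the pilot sample and the main design. Since (4) is affine in each $e_i$, its mean is obtained by replacing $e_i$ with $g(X_i)-\hat g_A$. After this replacement, (4) equals
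$$\sum_{j=0}^3B_j[\bar e,\dots,\bar e]-B_3[\bar e-e_3,\bar e-e_4,\bar e-e_5]+O(\|e_1-e_2\|^2).$$
Taylor's formula now shows that the conditional mean of $V_I$ is
$$\frac{r(X_1)+r(X_2)}2+O(\delta_A^4+v_3^{3a}+v_2^{2a})=\frac{p_*(X_1)+p_*(X_2)}2+O(\delta_A^4+\tau).$$

Let $\Gamma$ be the least squares Gram matrix in the monomials of $(x-t)/h$. Fix $p$, and take the cells of volume $v_2$ that meet the set in (6). Discard those of probability less than $c_1v_2/4$, and those inside a cell of volume $v_3$ of probability less than $c_1v_3/4$. At least $ch^d/v_2$ cells remain. On each of them $p$ has one sign and $|p|\ge c_1\|p\|_W/2$, since $v_2/h^d\le C\tau^2$. Each holds the first two points of a usable cell with probability at least $cn^5v_2^2v_3^3$. Hence the least eigenvalue of $E\Gamma$ is at least $cM$.

Cells are independent, and the expected number of usable cells is at most $CM$. By Chebyshev's inequality, $\lambda_{\min}(\Gamma)\ge cM$ except with probability $C/M$. The $V_I$ are bounded. By (7), the least squares score at $p_*$ therefore has expected norm at most $C(\sqrt M+M\tau)$.

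Now replace the pilot observations first. Each $V_I$ is Lipschitz in $\hat g_A$, and $A$ contains at most $Cnv_1$ usable cells. So the score changes by at most $Ck$. Replacing the main observations then affects at most $2k$ cells, which changes the score and $\Gamma$ by at most $Ck$. Since $k/M\le C\tau$ is small, the eigenvalue bound persists. By (8), the risk is at most $C\tau$.

*Smooth design.* Let $N=nh^d$ and $M=Nq$. Again (8) holds. Let $G_I$ and $f_I$ denote averages over $I$, and put $y=\mu(f_I-\hat f_A)=O(\delta_A)$. The Mecke formula for Poisson processes gives
$$\begin{aligned}E(S_{j,I}\mid\text{pilot})&=E\chi(n_I)\,\tilde B_j[(G_I-\hat G_A)^{\otimes j}],\\ E\chi(n_I)&=e^{-y}(1+y)=1+O(\delta_A^2).\end{aligned}$$
The average of $\tilde B_j[(G(x)-\hat G_A)^{\otimes j}]$ over $I$ differs from its value at $G_I$ by $O(\delta_A^{j-2}v_j^{2a})$, because the linear term averages to zero. So the expression in braces in $\hat r_s$ estimates the average of $r$ over $A$ with conditional bias
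$$O(\delta_A^4+v_2^{2a}+\delta_Av_3^{2a}).$$
This has expectation $O(\tau)$, by (7) and $\delta v_3^{2a}\asymp\delta n^{-a}v_2^a\le\delta^2v_2^a\le C\tau$. Also $|\int Kr-r(t)|\le C\tau$.

The coefficient of $S_{j,I}$ in $\hat r_s$ is $O(\mu/N)$, and $\mu^{j-1}\asymp q$. The $i$th term of $S_{j,I}$ is $O(\mu^{-i})$ and is nonzero with probability $O(\mu^i)$. Thus each cell contributes at most $C/M$, whatever it contains. For each $j$, the conditional variance of the sum over cells is at most
$$C(N/\mu)(\mu/N)^2\mu^{-j}\le C/M.$$
The linear term has variance $O(1/N)$ and changes by $O(1/N)$ per replacement.

On the clean main sample, the contribution of $A$ is Lipschitz in $\hat G_A$ with constant $Cnv_1/M$. Indeed, the empty cells and the terms of order $0$ and $1$ together give $Cnv_1/N$, and each occupied cell gives $C/M$. Replacing first the pilot and then the main observations therefore changes the estimate by at most $Ck/M$. Now (8) completes the proof. ∎

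All our lower bounds use the following lemma.

**Lemma 1** *Take two priors on $\mathcal P$ under which $r(t)$ takes fixed values at distance $\Delta$. Suppose the design has the same law under both mixtures. Suppose also that, given the design, the responses split into blocks $B$ that are independent under both. Let $H_B$ be the Hellinger distance between the two conditional laws of a block. If*
$$E\sum_BH_B^2\le\tfrac14\qquad\text{or}\qquad E\sum_B|B|H_B\le\tfrac k2,$$
*then $R(\mathcal P)\ge\Delta/4$.*

*Proof* In the first case, the mixtures are within $1/2$ in total variation. In the second, use the same design, couple each block maximally, and apply Markov's inequality. Either way there is a coupling under which the samples differ in at most $k$ positions with probability at least $1/2$. On that event the two worst-case losses sum to at least $\Delta$. ∎

Fix a smooth function $b$ supported in $(-1/2,1/2)^d$ with $b(0)=1$, and write
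$$\theta(x)=\tau\,b((x-t)/h)^2.$$

**Proof of Theorem 2**

*Step 1: upper bound for flat $T$.* We use a tournament of tests, as in Birgé [17]. Let $\tau=\rho_1$.

By flatness and the intermediate value theorem, the sets $\{T\le s\}$ and $\{T\ge s'\}$ are convex. Since $T$ is Lipschitz, for $s<s'$ they are at $L^1$ distance at least $c(s'-s)$. By the Hahn–Banach theorem there is a function $V$, with $|V|\le2$, whose mean is at most $-c(s'-s)$ on the first set and at least $c(s'-s)$ on the second. If one set is empty, a constant serves.

Take a maximal $\tau$-separated set of polynomials of degree less than $\beta$ with $\|p\|_W\le C$. Let $p,p'$ be members at distance $\Delta$. At each $x\in W$ with $|p(x)-p'(x)|\ge c_1\Delta$, choose an interval $[s,s']$ from a grid of mesh $c_1\Delta/6$, in the middle third between $p(x)$ and $p'(x)$. Give the corresponding $V$ the sign that favours $p$. Sum these functions over the observations at such $x$, and let the sign of the sum decide the winner.

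Let $p_0$ be a member with $\|p_0-r\|_W\le C\tau$. Against an opponent at distance $\Delta\ge C'\tau$, the sum has mean at least $cnh^d\Delta$ by (6), and variance at most $Cnh^d$. Replacements change it by at most $4k\le4nh^d\tau$. For large $C'$, Bernstein's inequality bounds the probability that some replacement makes $p_0$ lose by $\exp(-c\Delta^2/\tau^2)$.

Select the member whose farthest winning opponent is nearest. Its distance from $p_0$ is at most the distance from $p_0$ to the farthest opponent beating $p_0$. The number of members within $l\tau$ of $p_0$ is polynomial in $l$, so summing the tail bounds gives risk $O(\tau)$.

*Step 2: the lower bound $\rho_1$.* Take any chart, the uniform design, $\tau=c\rho_1$ and $h=\tau^{1/\beta}$. Compare $F_x=F_*$ with $F_x=F_{\theta(x),0}$. The values of $r(t)$ differ by order $\tau$. Each observation in $W$ is a block with $H_B\le C\tau$, and their expected number is $N_1(\tau)$. By (3), Lemma 1 applies when $c$ is small.

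*Step 3: a functional that is not flat is curved.* There is a segment on which $T$ is nonconstant and has equal end values. Suppose its maximum exceeds the end values; the other case is symmetric. Let $F_*$ be the first maximizer.

By (ii) and convexity, there is a chart at $F_*$ whose $z$-axis is this segment. Its directions have bounded densities with respect to $F_*$, because small perturbations of either sign remain nonnegative. Recentring at nearby points gives further charts. If $Q_2$ vanished in all of them, the level curve through $F_*$ would be straight. It is tangent to the segment, so $T$ would be constant on the segment near $F_*$. This contradicts the choice of $F_*$.

*Step 4: the lower bound $\rho_2$ for curved $T$.* We may assume $\rho_2\ge\rho_1$. Then (3) gives $n\rho_2^{1/(2a)}\le C$. Take $\tau=c\rho_2$, $h=\tau^{1/\beta}$ and $\delta=\tau^{1/(2\alpha)}$. For small $c$, the number $n\delta^d$ is as small as we wish. If $\delta>h$, then $N_1(\tau)\le1$ and the argument of Step 2 applies to this $\tau$. So assume $\delta\le h$.

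Restrict the chart to a line in $z$ and change coordinates linearly, so that $U(z)=U(0,z)$ has $U'(0)=0$ and $U''(0)>0$. Take a smooth $b_0$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}b_0(y-l)^2=1$. With independent fair signs $\varepsilon_l$, put $\zeta(y)=\sum_l\varepsilon_lb_0(y-l)$.

We have $EU(A\zeta(y))=A^2U_1(A,y)$, where $U_1$ is smooth, periodic in $y$, and $U_1(0,y)=U''(0)/2$. Inverting $A\mapsto A\sqrt{U_1(A,y)}$ gives a smooth function $A(s,y)$ with $A(0,y)=0$ and $EU(A(s,y)\zeta(y))=s^2$. Define
$$z(x)=A\big(\sqrt\tau\,b((x-t)/h),\,x/\delta\big)\,\zeta(x/\delta),\qquad F_x=F_{U(z(x)),z(x)}.$$
The function $z$ is $O(\sqrt\tau)$ with Lipschitz constant $O(\sqrt\tau/\delta)$, so it is $\alpha$-Hölder. With the uniform design, these laws lie in $\mathcal P_s$ and have $r\equiv T(F_*)$. Moreover $EF_x=F_{\theta(x),0}$. We compare the mixture with this last law.

Join two design points of $W$ when they are within $2\delta$, and take the connected components as blocks. Given the signs, each observation has likelihood ratio $1+O(\sqrt\tau)$, and the average of this ratio over the signs is $1$. Expanding the product gives $H_B=0$ if $|B|=1$, and $H_B\le C|B|^2\tau$ otherwise. This bound is trivial when $|B|\sqrt\tau>1$.

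Counting spanning trees, the expected number of components of size $l\ge2$ is at most
$$\binom nl l^{l-2}h^d(C\delta^d)^{l-1}\le nh^d(C'n\delta^d)^{l-1}.$$
Therefore $E\sum H_B^2\le CN_2(\tau)\tau^2$ and $E\sum|B|H_B\le CN_2(\tau)\tau$. By (3), Lemma 1 applies for small $c$. Theorem 1 gives the matching upper bound. ∎

**Proof of Theorem 3** The upper bound is Theorem 1. The lower bound uses only the non-quadric chart. By Steps 2 and 4 above, we may assume that $n$ is large and $\rho:=\rho_5\ge\max(\rho_1,\rho_2)$.

Put $h=\rho^{1/\beta}$, $N=nh^d$ and $y=n^3\rho^{1/a}$. By (3), we have $y\le C$ and $N_5(\rho)=Nn^{-1/2}y^{3/2}\ge1$. Hence
$$y\ge N^{-1/3}\ge n^{-1/3},\qquad N\ge c\sqrt n.\tag{9}$$
Fix a small $\kappa\le\eta/4$ and an integer $J>1/\kappa$, and let $\tau=n^{-4\kappa}\rho$. Constants may now depend on $\kappa$. Write $F[\theta,z]=F_{U(\theta,z),z}$, so that $T(F[\theta,z])=T(F_*)+\theta$.

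*Step 1: the random models.* Take nested dyadic grids of levels $0,\dots,S+1$, with cell volumes
$$v_s\asymp n^{-1-(s+1)\kappa}\quad(s\le S),\qquad v_{S+1}\asymp v_SN^{-1/2}.$$
Here $S$ is the first index with $v_S\le\rho^{1/(2a)}$. By (9), $S$ is bounded. Call a level-0 cell meeting $W$ a *box*.

From every cell of every level inside a box, remove a margin of relative width $c_0$. Here $c_0$ is a fixed power of $1/2$ with $(1-2c_0)^{d(S+2)}\ge1/2$. Let $\Sigma$ be what remains of $[0,1]^d$, and position the grids so that $t$ is interior to $\Sigma$. A dyadic cube in $[0,1]^d$ that meets $\Sigma$ in positive volume has at least a fraction $2^{-d-1}$ of its volume in $\Sigma$. So every density lying between $1/2$ and $4$ on $\Sigma$, and vanishing elsewhere, is allowed in $\mathcal P_r$.

Put $\sigma_s=c_0v_s^a$. Then
$$\epsilon:=\tau/\sigma_S^2\le Cn^{-2\kappa}\to0.$$

Make the following independent choices in each box.

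* Give each cell of levels $1,\dots,S$ a uniform label in $\{1,\dots,J\}$. The labels of the cells containing $x$ form a word $\ell(x)$ of length $S$.
* For each word $\ell$ of length $S$, draw $\lambda_\ell$ uniformly from $[1,2]$.
* For each word $\ell$ of length $0,\dots,S$, draw $\xi_\ell$ uniformly from $[-1,1]^m$.

Let $\ell|s$ be the prefix of length $s$, and put $z_\xi(\ell)=\sum_{s=0}^S\sigma_s\xi_{\ell|s}$. On the part of $\Sigma$ in the box, set $f_0(x)=\lambda_{\ell(x)}$ and $z(x)=z_\xi(\ell(x))$. Outside the boxes set $f_0=1$ and $z=0$, and off $\Sigma$ set $f_0=0$. The design density is $f_0/\int f_0$.

Points of $\Sigma$ first separated at level $s$ are at least $c_0v_s^{1/d}$ apart. So $z$ is $\alpha$-Hölder on $\Sigma$, with a constant independent of $\kappa$. Extend it coordinatewise to the cube, preserving its Hölder constant and its bound. The *null* model is $F_x=F[0,z(x)]$.

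The *alternative* will have $r=T(F_*)+\theta(x)$. We disguise the variation of $\theta$ within each box. This variation is at most
$$\tau':=C\tau v_0^{1/d}/h\le C\tau N^{-1/d}=o(\sigma_{S+1}^2),$$
where the last step uses $\alpha\le1$. Fix $w_0$ with $Q_2(w_0)\ne0$. Choose a constant $\bar\theta$ with $\tau'\le|\bar\theta-\theta(x)|\le2\tau'$ on the box. If $\bar\theta$ is taken on the appropriate side, the equation
$$\tfrac12\sum_\pm U\big(\theta(x),z(x)\pm A(x)w_0\big)=U(\bar\theta,z(x))$$
has a solution $A(x)\asymp\sqrt{\tau'}$. On the part of $\Sigma$ in any level-$(S+1)$ cell, $A$ has Lipschitz constant $O(\sqrt{\tau'}v_0^{-1/d})$.

Give these cells independent fair signs $\varepsilon(x)$. The function $z+\varepsilon Aw_0$, equal to $0$ outside the boxes, is again $\alpha$-Hölder on $\Sigma$. Extend it as before, and let the alternative be
$$F_x=F[\theta(x),\,z(x)+\varepsilon(x)A(x)w_0].$$
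For at most $J$ points in a box, averaging over the signs gives the response law $\bigotimes_iF[\bar\theta,z(x_i)]$. This is exact if the points lie in distinct level-$(S+1)$ cells. Otherwise it holds up to a factor $1+O(\tau')$.

*Step 2: the priors.* For each box we shall construct a function $\psi(\lambda,\xi)$ with $|\psi|\le1$ and $E_\xi\psi=0$. Relative to the product law of Step 1, give the alternative prior a density proportional to $(\int f_0)^n$. Give the null prior a density proportional to $(\int f_0)^n\prod_{\text{boxes}}(1+\psi)$.

The factor $(\int f_0)^n$ cancels the normalization of the design density, so both mixture densities factor over boxes. Since $E_\xi\psi=0$, the two design laws agree. We may thus use the boxes as blocks in Lemma 1.

The arguments of $U$ are $O(n^{-a})$. Replacing $U$ by a Taylor polynomial of sufficiently high fixed degree therefore changes the conditional density of a block of at most $J$ points by $O(n^{-3})$. We make this replacement in Steps 3 and 4. We also identify $F_{u,z}$ with the vector $(1,u,z)$, so that product laws are tensors.

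*Step 3: an inequality across the level set.* The *shape* $\pi$ of a tuple of $j\le J$ points in a box records which points share a cell at each level $0,\dots,S$. A tuple of words has a shape too, defined by common prefixes.

Suppose one level-$S$ cell holds two of the points and all others hold at most one. For $i=1,2,3$, let $s_i$ be the coarsest level at which the cell of this pair holds fewer than $i$ other points. Call the shape *good* if
$$\sigma_{s_1}\sigma_{s_2}\sigma_{s_3}\ge\sigma_S^2.\tag{10}$$
Shapes whose points all lie in distinct level-$S$ cells are also good. No other shapes are good.

For a linear form $P$ on tensors and words $\ell_1,\dots,\ell_j$ of shape $\pi$, put
$$\|P\|_\pi=\sup_\xi\Big|P\Big(\bigotimes_iF[0,z_\xi(\ell_i)]\Big)\Big|.$$
We claim that for good $\pi$,
$$\sup_\xi\Big|P\Big(\bigotimes_iF[\bar\theta,z_\xi(\ell_i)]-\bigotimes_iF[0,z_\xi(\ell_i)]\Big)\Big|\le C\epsilon\|P\|_\pi.\tag{11}$$

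Index the distinct words by $i$, with $i=1$ for the pair if there is one. Then $P$ is a polynomial in the variables $(u_i,z_i)$. It is affine in the variables of each single point and at most quadratic in those of the pair. This class of polynomials is closed under $\partial/\partial u_i$.

Write $U(z)=U(0,z)$. Let $P^\circ$ and $P_i$ be $P$ and $\partial P/\partial u_i$ after substituting $u_l=U(z_l)$ for all $l$. Let $\|\cdot\|$ denote the supremum over $\xi$. It suffices to prove, for every polynomial in the class, that
$$\|P_i\|\le C\sigma_S^{-2}\|P^\circ\|.\tag{12}$$
Indeed, $U(\bar\theta,z)-U(0,z)=O(\tau)$, so (11) follows by iterating (12) in a Taylor expansion in the $u_i$.

Let $\partial_i$ denote differentiation in $z_i$ in a direction $w$ with $|w|\le1$. The sum of the $\partial_i$ over the words in a level-$s$ cell is $\sigma_s^{-1}$ times a derivative in $\xi$. By Markov's inequality for polynomials of bounded degree, this operator has norm at most $C/\sigma_s$.

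For a single point $i$, the polynomial $P_i$ does not depend on $z_i$, and
$$\partial_i^2P^\circ=U''(z_i)[w,w]\,P_i,\qquad\partial_i^3P^\circ=U'''(z_i)[w,w,w]\,P_i.\tag{13}$$
Choosing $w$ with $Q_2(w)\ne0$ gives
$$\|P_i\|\le C\sigma_s^{-2}\|P^\circ\|\quad\text{if $i$ is alone in its level-$s$ cell}.\tag{14}$$
This proves (12) for single points.

For the pair, the chain rule gives
$$\partial_1^3P^\circ=U'''(z_1)[w,w,w]\,P_1+3U''(z_1)[w,w]\,\partial_1P_1.$$
Fix $\xi$. The non-quadric condition is open, so it holds uniformly for $z_1$ near $0$. Hence there is a linear functional $\Lambda$ on cubic forms in $w$, of bounded norm, that equals $1$ on $U'''(z_1)$ and vanishes on all multiples of $U''(z_1)$. Thus
$$P_1=\Lambda(\partial_1^3P^\circ).$$

Let $D_l$ be the sum of the $\partial_i$ over the level-$s_l$ cell of the pair. Then $D_1=\partial_1$ and $\sigma_{s_1}\le\sigma_{s_2}\le\sigma_{s_3}$. Let $D$ be a fixed linear combination of $D_1,D_2,D_3$, and let $i$ be a single point. Apply $D$ to the first identity in (13). Under $\Lambda$, we may replace $U''(z_i)$ by $U''(z_i)-U''(z_1)$. This gives
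$$|\Lambda(D\partial_i^2P^\circ)|\le C\big(1+|z_i-z_1|/\sigma_{s_1}\big)\|P_i\|.\tag{15}$$

There are two cases. Suppose first that $D_3-D_2$ involves at most one point. We use the identity
$$D_1^3=(3D_1-2D_2)(2D_2-D_3)D_3+(D_1+2D_2)(D_2-D_1)^2+(3D_1-2D_2)(D_3-D_2)^2.$$
Each of its three terms contributes at most $C\sigma_S^{-2}\|P^\circ\|$ to $P_1$.

* The first term has operator norm at most $C/(\sigma_{s_1}\sigma_{s_2}\sigma_{s_3})$, and (10) applies.
* The operator $D_2-D_1$ is zero or equals some $\partial_p$. In the latter case $p$ shares the level-$(s_1-1)$ cell of the pair, so $|z_p-z_1|\le C\sigma_{s_1}$. Apply (15) and (14).
* The operator $D_3-D_2$ is zero or equals some $\partial_q$. In the latter case $q$ shares the level-$(s_2-1)$ cell of the pair and is alone at level $s_2$. Then $|z_q-z_1|\le C\sigma_{s_2}$, and (15) and (14) give the bound $C\|P^\circ\|/(\sigma_{s_1}\sigma_{s_2})$.

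In the remaining case, $s_1=s_2$ and $D_3-D_1=\partial_p+\partial_q$. Both $z_p$ and $z_q$ are within $C\sigma_{s_1}$ of $z_1$. We use
$$D_1^3=(3D_1^2-3D_1D_3+D_3^2)D_3-3(D_3-D_1)(\partial_p^2+\partial_q^2)+2(\partial_p^3+\partial_q^3).$$
The first term is controlled by (10), and the other two by (13)–(15). This proves (12), and hence (11).

*Step 4: matching the good shapes.* For points $x_1,\dots,x_j$ of shape $\pi$, define the tensor
$$\Delta(\pi)=E\Big[\prod_if_0(x_i)\Big\{\bigotimes_iF[\bar\theta,z(x_i)]-(1+\psi)\bigotimes_iF[0,z(x_i)]\Big\}\Big].$$
The expectation is under the product law of Step 1. The tensor depends only on $\pi$, and permuting the points permutes its indices.

The random words of the points have a shape coarser than or equal to $\pi$. They have shape exactly $\pi$ with probability $p_\pi\ge c$. Every tuple $(z_i)$ attainable under a coarser shape is attainable under $\pi$. So for $\psi=0$, using (11) for the second bound,
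$$|\Delta(\pi)|\le C\tau\ \text{ for all }\pi,\qquad|P(\Delta(\pi))|\le C\epsilon\|P\|_\pi\ \text{ for all good $\pi$ and all }P.\tag{16}$$

For each $j\le J$, treat the good shapes in increasing order of their total number of occupied cells over all levels. Shapes with the same number are treated together. Consider a multiset of words $\ell_1,\dots,\ell_j$ whose shape $\pi$ is being treated. By (16), the Riesz representation theorem, and the equivalence of norms on polynomials of bounded degree, there is a function $\psi_\ell(\xi)$ with
$$|\psi_\ell|\le C\epsilon,\qquad E_\xi\Big[\psi_\ell\bigotimes_iF[0,z_\xi(\ell_i)]\Big]=\Delta(\pi)/p_\pi.$$
The same identity then holds for every ordering of the multiset. The total-mass entry of $\Delta(\pi)$ is zero, so $E_\xi\psi_\ell=0$.

Let $q_\ell(\lambda)$ be the polynomial dual to $\prod_i\lambda_{\ell_i}$ among the monomials of degree at most $J$. That is, its inner product is $1$ with this monomial and $0$ with the others. Add $\sum_\ell q_\ell\psi_\ell$ to $\psi$, summing over the multisets being treated. This subtracts from $\Delta(\pi')$ the tensor
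$$\sum_{\pi\text{ being treated}}\Pr\{\text{points of shape $\pi'$ receive words of shape }\pi\}\,\Delta(\pi)/p_\pi.$$

The correction makes $\Delta$ vanish on the shapes being treated. It leaves earlier shapes and other values of $j$ unchanged. It preserves (16), with a larger constant, because $\|P\|_\pi\le\|P\|_{\pi'}$ when $\pi$ is coarser than $\pi'$. After a bounded number of steps we have $|\psi|\le C\epsilon\le1$, with $\Delta=0$ on all good shapes and $\Delta=O(\tau)$ on the others.

*Step 5: counting.* Call a box with at most $J$ points *bad* if its shape is not good, or if two of its points share a level-$(S+1)$ cell. For boxes with at most $J$ points, the alternative block density relative to $F_*^{\otimes j}$ is bounded below. Hence $H_B\le C\tau+Cn^{-3}$ if the box is bad, and $H_B\le Cn^{-3}$ if it is not.

The design is a mixture of independent samples from densities bounded by $4$. The expected number of points in boxes with more than $J$ points is at most $n(Cnv_0)^J=o(1)$. Bad boxes arise in three ways.

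* Two points share a level-$(S+1)$ cell. The expected count is at most $CNnv_SN^{-1/2}$.
* A box has three points in one level-$S$ cell, or two pairs. The expected count is at most $CN(nv_S)^2$.
* There is one pair and (10) fails. Whenever $s_i\ge1$, the level-$(s_i-1)$ cell of the pair holds at least $i$ other points. Also $n^{1+\kappa}v_0\asymp1$. So for each of the boundedly many triples $(s_1,s_2,s_3)$, the expected count is at most
$$CNnv_S\prod_{i=1}^3n^{1+\kappa}v_{s_i}\le CNnv_S\,n^{3+3\kappa}v_S^2.$$

We have $v_S\le y^{1/2}n^{-3/2}$. By (9), all three counts are therefore at most $Cn^{3\kappa}Nnv_Sy\le Cn^{3\kappa}N_5(\rho)$. Consequently
$$E\sum H_B^2\le Cn^{-5\kappa}N_5(\rho)\rho^2+o(1),\qquad E\sum|B|H_B\le Cn^{-\kappa}N_5(\rho)\rho+o(1).$$
By (3), either $N_5(\rho)\rho^2\le C$, or $k\ge1$ and $N_5(\rho)\rho\le Ck$. Lemma 1 gives $R(\mathcal P_r)\ge\tau/4\ge n^{-\eta}\rho_5/4$. ∎

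**Proof of Theorem 4**

*Upper bounds.* Let $\mathcal H$ be the Sobolev space of order $6$ on $[-2,2]$. It embeds in $C^5$, and $\mathcal G$ is compact in it. Extend $T$ to positive functions by normalization.

By the implicit function theorem, $m_F$ and $s_F$ are $C^4$ on a neighbourhood of $\mathcal G$ in $\mathcal H$. The points $m_F\pm s_F$ lie in $(-2,2)$, since otherwise the interval between them would have mass greater than $1/2$. Splitting the integrals in (5) at these points shows that $T$ is $C^4$ on the same neighbourhood. The same argument shows that $T$ is $C^\infty$ on finite-dimensional families of smooth positive densities.

Cover $\mathcal G$ by finitely many small balls and multiply $T$ by a smooth cutoff. This gives a function $\Phi$ with four bounded continuous derivatives that agrees with $T$ on $\mathcal G$.

Let $p_l$ be the orthonormal Legendre polynomials on $[-2,2]$, and put $\Psi(y)=\sum_{l\le q}p_l(y)p_l\in\mathcal H$. Then $\|\Psi\|\le Cq^C$, and $\int\Psi\,dF$ is the Legendre partial sum of the density of $F$. It converges in $\mathcal H$ faster than every power of $1/q$, uniformly on $\mathcal G$. Take $q$ to be a sufficiently small power of $n$. The last part of Theorem 1 then applies with $M_0^4\le Cn^\eta$ and $\epsilon\le C_\eta/n$.

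*Lower bounds.* The lower bound proofs above use only a chart, so it suffices to exhibit a non-quadric one. Consider the densities
$$\tfrac14+u\varphi_0+z_1\varphi_1+z_2\varphi_2+z_3\varphi_3,$$
where the $\varphi_i$ are smooth with integral zero, and

* $\varphi_0$ is supported in $(0,1)$, with $\int y\varphi_0=1$;
* $\varphi_1$ is even and vanishes near $\pm1$, with $\int_{-1}^1\varphi_1=-1/2$;
* $\varphi_2$ and $\varphi_3$ are supported in $(1,2)$.

For small parameters, $m_F=0$ and $s_F=1+z_1$. The even part of the density contributes nothing to the numerator of (5). So $\partial_uT\ne0$, and the level set $T=0$ is
$$u=-z_2H_2(z_1)-z_3H_3(z_1),\qquad H_i(s)=\int y\,\omega\Big(\frac y{1+s}\Big)\varphi_i(y)\,dy.$$
Here $H_i'(0)=-\int y^2\omega'\varphi_i$ and $H_i''(0)=\int(2y^2\omega'+y^3\omega'')\varphi_i$.

The functions $1$, $y^2\omega'$ and $y^3\omega''$ are linearly independent on $(1,2)$. To see this, put $V=-K_0(y-1)^2/(y+1)^2$. A linear relation would read
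$$b_0+e^V\{b_1y^2V'+b_2y^3(V''+V'^2)\}=0.$$
Since $e^V$ is not rational, $b_0=0$ and the expression in braces vanishes. The pole of order six at $-1$ forces $b_2=0$, and then $b_1=0$.

We may therefore choose $\varphi_2$ and $\varphi_3$ with $(H_2'(0),H_2''(0))=(1,0)$ and $(H_3'(0),H_3''(0))=(0,1)$. Then
$$Q_2(w)=-2w_1w_2,\qquad Q_3(w)=-3w_1^2w_3,$$
and $Q_2$ does not divide $Q_3$.

This condition is open and $T$ is $C^4$ in $\mathcal H$. So it persists when the $\varphi_i$ are replaced by sufficiently close polynomials with integral zero. For small parameters the resulting densities belong to $\mathcal G$, and they form the required chart. ∎
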